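# Top-Two Expected Improvement with Correlated Arms Can Follow Any Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-two expected improvement (TTEI) is a sampling rule for best-arm identification. With independent arms its sampling proportions converge, and its optimality guarantees are deduced from this fact. The rule was also designed for correlated arms, as in linear bandits. We show that in this setting the proportions can behave essentially arbitrarily. Given any attractor of any flow on $\mathbb R^p$, we construct a linear bandit of dimension $p+3$ on which a fixed linear image of the allocation almost surely follows that flow near that attractor, to any prescribed accuracy. With seven arms in dimension three, the posterior convergence exponent almost surely alternates forever between nearly its optimal value and an arbitrarily small fraction of it. These results hold on open sets of instances and for every Gaussian prior on the parameter, and the non-convergence survives adaptive tuning. Dimension three is the threshold: in dimension two the proportions converge for almost every parameter.

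## 1 Introduction

Top-two algorithms select a leader and a challenger in each period and toss a coin to decide which one to measure. Qin, Klabjan and Russo [1] used this idea to repair the expected improvement algorithm. For independent Gaussian arms they prove that the sampling proportions of their rule, TTEI, converge to the best allocation that gives a fraction $\beta$ of the measurements to the best arm. From this they obtain the rate of posterior convergence and the sample size at fixed confidence.

They also give a closed form for the challenger criterion under correlated priors, and they expect the method to carry over to linear bandits. We ask how much of the theory can carry over with it. Top-two sampling is already known to be inefficient on some linear bandits [9]. One might still expect that the proportions converge to some allocation balancing the evidence against the suboptimal arms, and that this allocation determines a convergence rate.

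Both expectations are false. TTEI learns the parameter and its leader settles on the best arm, but its choice of challengers can be programmed. By choosing the features of the arms, we can make the allocation follow any prescribed attractor, periodic or chaotic, with probability one.

**Further related literature.** Russo [2] introduced top-two sampling and allowed bounded correlated priors that have a density, so no arm's mean is determined by the others. Convergence of proportions has since been proved for many top-two rules with unstructured arms [3, 4, 5], including rules that tune $\beta$ adaptively. Best-arm identification in linear bandits goes back to Soare et al. [6], and other sampling rules are asymptotically optimal there [7, 8].

The closest negative result is that of Liu, Qin and You [9, Example 1]. Their features are $-e_1,-e_2,0$, so the best arm carries no information and measuring the leader is wasteful. Our instances are small perturbations of a configuration of this kind, with several arms on each axis. Kalvit and Zeevi [10] show that the proportions of Thompson sampling can remain random when arms tie. We know of no earlier proof that a top-two allocation can fail to converge when all means are distinct.

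Our main statement is modelled on the universality theorems of Smale [11] for competing species and of Andrade, Frongillo and Piliouras [12] for replicator dynamics. The mechanism resembles Shapley's cycles in fictitious play [13] and the switching networks of Glass and Pasternack [14]. Comparing an average with a flow in logarithmic time is standard in stochastic approximation [15], as is using noise to leave unstable equilibria [16]. Our drift is discontinuous, and we give a direct escape argument.

### 1.1 Main Contributions

**Universality.** Theorem 1 shows that the allocation of TTEI can reproduce any attractor at the cost of three extra dimensions. The conclusion holds almost surely, with no control over the prior or the early observations.

**A sharp threshold.** Theorem 2 shows that the proportions converge generically in dimension two and can oscillate robustly in dimension three. Theorems 3 and 4 show that the oscillation can change both the posterior exponent and the stopping time by an arbitrarily large factor.

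## 2 Problem Formulation

An *instance* consists of distinct nonzero features $x_1,\dots,x_k$ that span $\mathbb R^d$ and a parameter $\theta^*\in\mathbb R^d$. Arm $j$ has mean $\mu_j=x_j^\top\theta^*$. Arm 1 is the unique best arm, and $\Delta_j=\mu_1-\mu_j$. In period $n$ the algorithm measures arm $I_n$ and observes $\mu_{I_n}+\zeta_n$, where the $\zeta_n$ are independent standard normal variables. Let $T_{n,j}$ be the number of measurements of arm $j$ before period $n$.

**Prior and Posterior Distributions.** The algorithm starts from any nondegenerate prior $N(\theta_1,\Lambda_1^{-1})$ on $\mathbb R^d$. This induces a correlated normal prior of rank $d$ on the arm means. The posterior before period $n$ is $N(\theta_n,\Lambda_n^{-1})$, where
$$\Lambda_n=\Lambda_1+\Lambda(T_n),\qquad \Lambda(T)=\sum_jT_jx_jx_j^\top .$$
We write $\mu_{n,j}=x_j^\top\theta_n$, and $\alpha_{n,1}$ for the posterior probability that arm 1 is best. All almost sure statements refer to a fixed $\theta^*$.

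## 3 Sampling Rules

Let $f(t)=t\Phi(t)+\phi(t)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Put $\sigma_{n,j}=\|x_j\|_{\Lambda_n^{-1}}$ and $\sigma_{n,j,j'}=\|x_j-x_{j'}\|_{\Lambda_n^{-1}}$. The improvement measures of [1], in their correlated form, are
$$v_{n,j}=\sigma_{n,j}\,f\Big(\frac{\mu_{n,j}-\max_{j'}\mu_{n,j'}}{\sigma_{n,j}}\Big),\qquad v_{n,j,j'}=\sigma_{n,j,j'}\,f\Big(\frac{\mu_{n,j}-\mu_{n,j'}}{\sigma_{n,j,j'}}\Big).$$

**Top-Two Expected Improvement.** The *leader* $I_n^{(1)}$ maximizes $v_{n,j}$. The *challenger* maximizes $v_{n,j,I_n^{(1)}}$ over the other arms. Ties are broken by index. The leader is measured with probability $\beta_n$, and otherwise the challenger is measured.

**Tuning.** Fix any $\beta_0\in(0,1/2]$. A tuning is *admissible* if each $\beta_n$ is a function of the history with values in $[\beta_0,1-\beta_0]$. In particular, $\beta_n$ may depend on the current leader and challenger.

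## 4 Non-Convergence of the Sampling Proportions

Let $V:\mathbb R^p\to\mathbb R^p$ be Lipschitz, with flow $\varphi_t$. A nonempty compact set $\mathcal A$ is an *attractor* if, for every $\epsilon>0$, the trajectories that start close enough to $\mathcal A$ stay within $\epsilon$ of it and approach it uniformly.

To read a point of $\mathbb R^p$ from an allocation, we give each suboptimal arm a label $\ell_j\in\mathbb R^p$ and set
$$\xi_n=\frac{\sum_{j\ne1}T_{n,j}\,\ell_j}{\sum_{j\neq1}T_{n,j}},\qquad t_n=\log\sum_{j\ne1}T_{n,j}.$$
For constant $\beta$ we have $t_n=\log n+\log(1-\beta)+o(1)$, and $\xi_n$ is asymptotically a linear function of $T_n/n$.

**Theorem 1.** *Let $\mathcal A$ be an attractor of a Lipschitz vector field on $\mathbb R^p$, and let $\epsilon,L>0$. There are labels and a nonempty open set of instances of dimension $p+3$ with the following property. For every prior and every admissible tuning, with probability 1, all sufficiently large $n$ satisfy*
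$$\operatorname{dist}(\xi_n,\mathcal A)\le\epsilon$$
*and*
$$|\xi_m-\varphi_{t_m-t_n}(\xi_n)|\le\epsilon\qquad\text{for all } m\ge n \text{ with } t_m-t_n\le L .$$

Every smooth flow on a closed manifold is the flow on some attractor: embed the manifold in Euclidean space and contract the normal directions. The theorem therefore covers periodic orbits, quasi-periodic tori and chaotic Anosov flows.

The set of instances is open in both the features and $\theta^*$. So it contains instances with distinct means, and the behavior also has positive probability when $\theta^*$ is drawn from the algorithm's own prior.

**Theorem 2.**

1. *Let $d\le2$, and fix the features and a constant $\beta\in(0,1)$. For Lebesgue-almost every $\theta^*$ and every prior, $T_n/n$ converges with probability 1.*
2. *For every $\epsilon\in(0,1)$ there is a nonempty open set of instances with $d=3$ and $k=7$, and a suboptimal arm $j$, such that for every prior and every admissible tuning, with probability 1,*
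$$\liminf_{n\to\infty}\frac{T_{n,j}}{\sum_{j'\ne1}T_{n,j'}}\le\epsilon,\qquad \limsup_{n\to\infty}\frac{T_{n,j}}{\sum_{j'\ne1}T_{n,j'}}\ge1-\epsilon .$$

The idea of the construction is as follows. The evidence against arm $j$ depends only on the direction of $x_1-x_j$, but the information gained by measuring $j$ also depends on its length. We arrange the arms in groups with nearly equal directions and different lengths. TTEI balances the evidence across groups. Within a group, tiny differences of direction decide which arm is measured, and we can make this decision depend on the past allocation almost as we please.

### 4.1 Problem Complexity Measure

The evidence supplied by an allocation $w$ is
$$\Gamma(w)=\min_{j\ne1}\ \inf_{\theta:\,(x_j-x_1)^\top\theta\ge0}\ \tfrac12\|\theta-\theta^*\|^2_{\Lambda(w)} .$$
This function is nondecreasing and homogeneous of degree one. When $\Lambda(w)$ is invertible, it equals $\min_{j\ne1}\Delta_j^2/(2\|x_1-x_j\|^2_{\Lambda(w)^{-1}})$. Let $\Gamma^*_\beta$ be its supremum over probability vectors with $w_1=\beta$. For independent arms this is the complexity measure of [1].

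**Proposition 1.** *The instances in Theorem 2(2) can be chosen so that, for every prior and every constant $\beta\in[\beta_0,1-\beta_0]$, with probability 1,*
$$\liminf_{n\to\infty}\Gamma(T_n/n)\le\epsilon\,\Gamma_\beta^*,\qquad\limsup_{n\to\infty}\Gamma(T_n/n)\ge(1-\epsilon)\Gamma_\beta^* .$$

## 5 Implied Lower Bounds

In this section the instance is one of those in Proposition 1, the prior is arbitrary, and $\beta\in[\beta_0,1-\beta_0]$ is constant.

### 5.1 Rate of Posterior Convergence

With independent arms, $-\frac1n\log(1-\alpha_{n,1})$ tends to $\Gamma_\beta^*$ [1, Theorem 2]. Here a single run is infinitely often nearly optimal and infinitely often arbitrarily far from optimal.

**Theorem 3.** *With probability 1,*
$$\liminf_{n\to\infty}-\tfrac1n\log(1-\alpha_{n,1})\le\epsilon\,\Gamma^*_\beta,\qquad \limsup_{n\to\infty}-\tfrac1n\log(1-\alpha_{n,1})\ge(1-\epsilon)\Gamma^*_\beta .$$

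### 5.2 Sample Size

Let $I_n^*$ maximize $\mu_{n,j}$. For fixed $C_0,\alpha>0$, the analogue of the Chernoff stopping rule used in [1] is
$$\tau_\delta=\inf\{n:Z_n>\log(C_0n^\alpha/\delta)\},\qquad Z_n=\min_{j\ne I_n^*}\frac{(\mu_{n,I_n^*}-\mu_{n,j})^2}{2\sigma^2_{n,j,I_n^*}} .$$
The sampling rule does not depend on $\delta$, so all the $\tau_\delta$ are defined on one run.

**Theorem 4.** *With probability 1,*
$$\liminf_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le\frac1{(1-\epsilon)\Gamma_\beta^*},\qquad\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\ge\frac1{\epsilon\,\Gamma_\beta^*}.$$

## 6 Conclusion

The convergence theorem of [1] cannot be extended to general correlated arms, even with a different limiting allocation or a different exponent. The obstruction appears robustly in dimension three, and in higher dimension it can be as complicated as any attractor.

Our results are asymptotic and pathwise. The open sets we construct are small, and their transients may be long. We make no claim about $\mathbb E[\tau_\delta]$ or about rules with randomized challengers, such as top-two Thompson sampling.

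---

## A Outline

1. Appendix B fixes notation.
2. Appendix C derives Theorems 3 and 4 from Propositions 1 and 2.
3. Appendix D proves facts that hold on every instance, including Proposition 2, and then Theorem 2(1).
4. Appendix E builds the instances and proves Theorem 2(2), Proposition 1 and Theorem 1.

## B Notation

Let $\mathcal F_n$ be the history before period $n$. For $j\ne1$ put $y_j=(x_1-x_j)/\Delta_j$, so that $y_j^\top\theta^*=1$. Define
$$S_n=\Lambda_n(\theta_n-\theta^*)=S_1+\sum_{m<n}x_{I_m}\zeta_m,\qquad F_j(\Lambda,S)=\frac{(1+y_j^\top\Lambda^{-1}S)^2}{2\,y_j^\top\Lambda^{-1}y_j}.$$
The evidence against arm $j$ is
$$Z_{n,j}=\frac{(\mu_{n,1}-\mu_{n,j})^2}{2\sigma_{n,j,1}^2}=F_j(\Lambda_n,S_n).$$
The function $F_j$ is homogeneous of degree one.

Let $M_n\in\mathbb R^{d+1}$ be the martingale whose first $d$ coordinates are $S_n-S_1$ and whose last coordinate is
$$\sum_{m<n}\big(\mathbf 1\{\text{the challenger is measured in period }m\}-(1-\beta_m)\big).$$
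We use the maximum norm for $M_n$. Its increments are conditionally sub-Gaussian, so $M_n=o(n)$ almost surely.

"For large $n$" means for all $n$ beyond an almost surely finite time, which may depend on the instance, the prior and the tuning. The positive constants $c,C$ are deterministic and may change from line to line.

## C Proofs of Theorems 3 and 4

By Proposition 2 below, $\theta_n\to\theta^*$ and $\Lambda_n\succeq cnI$ for large $n$. Hence, for large $n$,
$$Z_n=\min_{j\ne1}Z_{n,j}=\Gamma(T_n)+o(n),$$
and this quantity is of order $n$. The probability $1-\alpha_{n,1}$ lies between $\Phi(-\sqrt{2Z_n})$ and $k\Phi(-\sqrt{2Z_n})$. Therefore $-\log(1-\alpha_{n,1})=\Gamma(T_n)+o(n)$, and Theorem 3 follows from Proposition 1.

For Theorem 4, let $Y_n=\max_{m\le n}\{Z_m-\log(C_0m^\alpha)\}$. Since $\Gamma(T_n)$ is nondecreasing, $Y_n=\Gamma(T_n)+o(n)\to\infty$. Also, $\tau_\delta\le n$ if and only if $Y_n>\log(1/\delta)$. The first inequality follows by taking $\log(1/\delta)=Y_n-1$ along a subsequence that attains the limit superior in Proposition 1. The second follows by taking $\log(1/\delta)=Y_n$ along one that attains the limit inferior. ∎

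## D Preliminaries

### D.1 Sufficient Exploration

**Proposition 2.** *On any instance, under any prior and admissible tuning, $\theta_n\to\theta^*$ almost surely. For large $n$, the leader is arm 1, $\Lambda_n\succeq cnI$, and the challenger $J$ satisfies*
$$Z_{n,J}\le\min_{j\ne1}Z_{n,j}+C.\tag{1}$$
*The constants depend only on $k$, $\beta_0$, positive upper and lower bounds on the gaps, and a lower bound on the smallest eigenvalue of $\sum_jx_jx_j^\top$.*

*Proof.* **Consistency.** Stewart [17] proves that, for a matrix $X$ of full column rank, $\|(X^\top DX)^{-1}X^\top D\|$ is bounded over all positive diagonal matrices $D$. Apply this to the matrix whose rows are the measured features and the rows of $\Lambda_1^{1/2}$. It shows that the vectors $T_{n,j}\Lambda_n^{-1}x_j$ are bounded. If $\bar\zeta_{n,j}$ is the average noise observed on arm $j$, then
$$\theta_n-\theta^*=\Lambda_n^{-1}S_1+\sum_jT_{n,j}\Lambda_n^{-1}x_j\,\bar\zeta_{n,j}.\tag{2}$$
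By the strong law, $\bar\zeta_{n,j}\to0$ for every arm measured infinitely often. In particular $\theta_n$ is bounded.

Suppose the arms measured infinitely often do not span $\mathbb R^d$. An arm outside their span has $\sigma_{n,j}$ bounded below, and hence $v_{n,j}$ bounded below. An arm measured infinitely often has $v_{n,j}\le f(0)T_{n,j}^{-1/2}\to0$. So the leader is eventually always an arm that is measured finitely often. This is impossible, because the coin selects the leader infinitely often. Thus $\Lambda_n^{-1}\to0$, and every term in (2) tends to zero.

**The leader.** For large $n$ we have $v_{n,1}=f(0)\sigma_{n,1}\ge c'n^{-1/2}$, where $c'>0$ depends on the instance. For $j\ne1$ we have $v_{n,j}\le Ce^{-cT_{n,j}}$. So a suboptimal arm can lead only while $T_{n,j}=O(\log n)$, and suboptimal leaders are measured $O(\log n)$ times before period $n$. Each leader is measured with conditional probability at least $\beta_0$. By the martingale strong law, the leader is arm 1 in all but $o(n)$ of the first $n$ periods.

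**The challenger.** For large $n$,
$$v_{n,j,1}=(\mu_{n,1}-\mu_{n,j})\,\frac{f(-t)}{t},\qquad t=\sqrt{2Z_{n,j}}.$$
The identity $f(-t)/\phi(t)=\int_0^\infty se^{-ts-s^2/2}\,ds$ shows that $e^{t^2/2}f(-t)/t$ is decreasing. If the leader is arm 1 and $Z_{n,J}\ge Z_{n,j}$, the inequality $v_{n,J,1}\ge v_{n,j,1}$ therefore gives
$$Z_{n,J}-Z_{n,j}\le\log\frac{\mu_{n,1}-\mu_{n,J}}{\mu_{n,1}-\mu_{n,j}}\le C .$$
This proves (1) in all large periods with leader 1.

**Linear growth.** For large $n$, some arm $J$ has been measured as challenger to arm 1 at least $\beta_0n/(2k)$ times before period $n$. Let $m$ be the last such period. Both $T_{m,J}$ and $T_{m,1}$ are at least $cn$, so $\sigma^2_{m,J,1}\le C/n$ and $Z_{m,J}\ge cn$. By (1), $\sigma^2_{m,j,1}\le C/n$ for every $j\neq1$. Together with $\sigma_{m,1}^2\le C/n$, this gives
$$\operatorname{tr}\Big(\Lambda_m^{-1}\sum_jx_jx_j^\top\Big)\le C/n .$$
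Hence $\Lambda_n\succeq\Lambda_m\succeq cnI$. Now $v_{n,j}$ is exponentially small in $n$ for every $j\ne1$, so the leader is arm 1 for large $n$. ∎

### D.2 Maximal Inequalities

For $\eta>0$, we measure the recent noise by
$$R_n=\max_{m\le n}\big\{|M_n-M_m|-\eta^2(n-m)\big\}.$$

**Lemma 1.** *Almost surely, $R_n=o(n)$ and $\limsup_N\frac1N\sum_{n\le N}R_n<\infty$.*

*Proof.* The first claim follows from $M_n=o(n)$. For the second, $R_n$ is the maximum of $2(d+1)$ processes of the form
$$R'_{n+1}=(R'_n+U_n-\eta^2)^+,\qquad R'_1=0,$$
where $U_n$ is the increment of one signed coordinate of $M_n$. A union bound gives
$$\mathbb P(R_n'>x)\le\sum_{h\ge1}e^{-c(x+\eta^2h)^2/h},$$
so $\sup_n\mathbb E[(R'_n)^2]<\infty$. Squaring the recursion and summing gives
$$2\eta^2\sum_{n\le N}R'_n\le2\sum_{n\le N}R'_nU_n+\sum_{n\le N}(U_n-\eta^2)^2 .$$
The first sum on the right is $o(N)$ by the martingale strong law. The second is $O(N)$ because $U_n^2\le C(1+\zeta_n^2)$. ∎

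### D.3 Proof of Theorem 2(1)

For almost every $\theta^*$ the best arm is unique; call it arm 1. By Proposition 2, $T_{n,1}/n\to\beta$.

The vectors $y_j$ lie in $\{y:y^\top\theta^*=1\}$, which is a line or a point. Among arms with the same $y_j$, only the one with the largest gap can eventually be the challenger, since $v_{n,j,1}$ is then proportional to the gap. Suppose next that $y_j$ lies strictly between two other such vectors. Strict convexity of $y\mapsto y^\top\Lambda_n^{-1}y$ and the bounds $cnI\preceq\Lambda_n\preceq CnI$ give $Z_{n,j}\ge\min_{j'}Z_{n,j'}+cn$ for large $n$. By (1), at most two arms are eventually challengers. If there is only one, we are done.

Otherwise call them 2 and 3, with $y_2\ne y_3$. Put $w_n=T_{n,2}/(T_{n,2}+T_{n,3})$ and
$$\bar\Lambda(w)=\beta x_1x_1^\top+(1-\beta)\big(wx_2x_2^\top+(1-w)x_3x_3^\top\big).$$
Then $\Lambda_n/n=\bar\Lambda(w_n)+o(1)$. The adjugate of a $2\times2$ matrix is linear in its entries, so
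$$\Psi(w)=y_2^\top\operatorname{adj}\bar\Lambda(w)\,y_2-y_3^\top\operatorname{adj}\bar\Lambda(w)\,y_3$$
is affine in $w$.

The vectors $x_1-x_2$ and $x_1-x_3$ are linearly independent, so $\bar\Lambda(1/2)$ is positive definite. The equation $\Psi(1/2)=0$ fixes the ratio $\Delta_2/\Delta_3$ and so confines $\theta^*$ to a line. Discard these lines for all triples of arms. Then $\Psi$ has at most one zero.

Take a compact subinterval of $[0,1]$ with no zero of $\Psi$. For large $n$, whenever $w_n$ lies in it, $Z_{n,2}-Z_{n,3}$ has a fixed sign and is of order $n$. The challenger is then always the same arm, so $w_n$ can move in only one direction there. Since the steps of $w_n$ tend to zero, it cannot cross the interval infinitely often. Hence $w_n$ converges. ∎

## E Results Specific to the Construction

### E.1 The Instances

Let $p\ge0$, and index the $d=p+3$ coordinates by $\mathsf q,\mathsf r,\mathsf o,1,\dots,p$. The suboptimal arms are divided into nonempty groups $G_i$, one for each coordinate. Group $i$ has an offset $b_i>0$ and an amplitude $\gamma_i>0$. Each arm $j\in G_i$ has an *output* $\lambda_j$, and its gap is defined by
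$$1/\Delta_j=b_i+\gamma_i\lambda_j>0 .$$
Three groups are special.

- $G_{\mathsf q}$ consists of two arms $j_+$ and $j_-$, with outputs $+1$ and $-1$. It acts as a switch.
- The outputs in $G_{\mathsf r}$ belong to $\{-2,0,2\}$. This group flips the switch.
- $G_{\mathsf o}$ consists of one reference arm $j_{\mathsf o}$, with output 0.

For an allocation $T$, define
$$a_i=\sum_{j\in G_i}T_j\Delta_j^2,\qquad s_i=\frac1{a_i}\sum_{j\in G_i}T_j\Delta_j^2\lambda_j,\qquad B_i=\sum_{j\in G_i}T_j\Delta_j=a_i(b_i+\gamma_is_i).$$
Thus $s_i$ is a weighted average of the outputs of group $i$. We write $q=s_{\mathsf q}$, $r=s_{\mathsf r}$ and $\chi=(s_1,\dots,s_p)$. A subscript $n$ means evaluation at $T_n$.

Each arm $j\in G_i$ also has a scalar $\omega_j$ and a vector $u_j\in\mathbb R^d$ with $u_{j,i}=0$ and $\mathbf 1^\top u_j=0$. Both vanish for $j_{\mathsf o}$. Put $z=\mathbf 1+(\gamma_{\mathsf r}/\gamma_{\mathsf q})e_{\mathsf r}$. For small $\eta>0$, the instance is
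$$\theta^*=\mathbf 1,\qquad x_1=\eta z,\qquad x_j=x_1-\Delta_jy_j,\qquad y_j=e_i+\eta^2u_j+\eta^3\omega_j(e_i-e_{\mathsf o})\quad(j\in G_i).\tag{3}$$
Since $\mathbf 1^\top y_j=1$, the gap of arm $j$ is indeed $\Delta_j$.

The *score* of $j\in G_i$ is the affine function
$$g_j(s)=\omega_j+\sum_lu_{j,l}\big[z_l(b_i+\gamma_is_i)+z_i(b_l+\gamma_ls_l)\big].$$
We will show that TTEI nearly maximizes the score within each group. The constant term of a score is arbitrary, since $\omega_j$ is free. Direct substitution shows that the following linear parts are available, and hence so are their linear combinations within a group.

| Group $i$ | Choice of $u_j$ | Linear part of $g_j$ |
|---|---|---|
| $\mathsf q$ | $(e_{\mathsf r}-e_{\mathsf o})/\gamma_{\mathsf r}$ | $q+r$ |
| $\mathsf r,1,\dots,p$ | $(e_l-e_{\mathsf o})/(z_i\gamma_l)$, for $l\notin\{i,\mathsf r,\mathsf o\}$ | $s_l$ |
| $1,\dots,p$ | $\gamma_{\mathsf q}(e_{\mathsf r}-e_{\mathsf o})/(\gamma_{\mathsf r}\gamma_i)$ | $s_i+(\gamma_{\mathsf q}/\gamma_i)\,r$ |

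We always give $j_\pm$ the score $\pm(q+r)$, using $u_{j_\pm}=\pm u$ with $u=(e_{\mathsf r}-e_{\mathsf o})/\gamma_{\mathsf r}$.

The parameter $\eta$ is chosen last. **From now on, $c$, $C$ and the constants in $O(\cdot)$ may depend on $\beta_0$ and on all the design data except $\eta$.** They do not depend on the prior or the tuning.

We have $x_1=O(\eta)$ and $x_j=-\Delta_je_i+O(\eta)$ for $j\in G_i$. So the constants in Proposition 2 are uniform for small $\eta$, and $\Lambda(T)_{ii}=a_i+O(\eta\sum_jT_j)$. Hence there is $c_0>0$, independent of $\eta$, such that for large $n$ the vector $T_n/(n-1)$ belongs to the compact convex set
$$\mathcal K=\{w\text{ a probability vector}:\ a_i(w)\ge c_0\text{ for all }i\}.$$

In particular, every $a_{n,i}$ is of order $n$. We use three consequences without further comment.

- The steps of $s_n$ are $O(1/n)$.
- If the measurements in $G_i$ with output different from $\lambda$ have density zero, then $s_{n,i}\to\lambda$.
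- For $m\ge n$, with $\bar\lambda$ a weighted average of the outputs measured in $G_i$ during $[n,m)$,
$$s_{m,i}-s_{n,i}=(1-a_{n,i}/a_{m,i})(\bar\lambda-s_{n,i}).\tag{4}$$

### E.2 Expansion of the Evidence

For $j\in G_i$, define
$$H_j(T)=a_i\Big[\omega_j+\sum_lu_{j,l}\frac{z_lB_i+z_iB_l}{a_l}\Big]=a_i\,g_j(s)+\sum_lu_{j,l}z_l\frac{B_i}{a_l}(a_i-a_l).\tag{5}$$

**Lemma 2.** *Let $j,j'\in G_i$. Uniformly over $T\in\mathcal K$, at the point $(\Lambda(T),0)$,*
$$F_j=a_i/2+O(\eta),\qquad F_j-F_{j'}=-\eta^3(H_j-H_{j'})+O(\eta^4),$$
*and the same estimates hold for the gradients in $T$. Moreover,*
$$\nabla_SF_j=O(1),\qquad\nabla_S(F_j-F_{j'})=\eta^2a_i\operatorname{diag}(a)^{-1}(u_j-u_{j'})+O(\eta^3).$$

*Proof.* By (3),
$$\Lambda(T)=\operatorname{diag}(a)-\eta(Bz^\top+zB^\top)+O(\eta^2).$$
Its inverse $\Sigma$ therefore satisfies
$$\Sigma_{ii}=\frac1{a_i}+O(\eta),\qquad\Sigma_{il}=\eta\,\frac{z_lB_i+z_iB_l}{a_ia_l}+O(\eta^2)\quad(l\ne i).$$
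Since $u_{j,i}=0$, we obtain $y_j^\top\Sigma y_j=\Sigma_{ii}+2\eta^3H_j/a_i^2+O(\eta^4)$. Hence
$$F_j=\frac1{2\Sigma_{ii}}-\eta^3H_j+O(\eta^4),$$
which gives the first two estimates. The functions involved are smooth in $(\eta,T)$ near $\{0\}\times\mathcal K$, so their Taylor expansions in $\eta$ may be differentiated in $T$.

Finally, $\nabla_SF_j=\Sigma y_j/(y_j^\top\Sigma y_j)$. For $j$ and $j'$, the numerators differ by $\eta^2\operatorname{diag}(a)^{-1}(u_j-u_{j'})+O(\eta^3)$ and the denominators differ by $O(\eta^3)$. ∎

For fixed $\eta$, continuity and compactness show that these estimates and those of Section E.1 remain true, with doubled constants, on a neighborhood of the instance (3). On that neighborhood, $a_i$, $s_i$ and $H_j$ keep their nominal definitions. The arguments below apply to every instance in this neighborhood, which gives the open sets in the theorems.

Since $\Lambda_1/n\to0$ and $S_n/n\to0$, homogeneity gives, for large $n$ and $j,j'\in G_i$,
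$$Z_{n,j}=a_{n,i}/2+O(\eta n),\qquad Z_{n,j}-Z_{n,j'}=-\eta^3(H_j-H_{j'})(T_n)+O(\eta^4n).\tag{6}$$

The derivatives of $F_j$ are homogeneous of degree zero, and $\mathcal K$ is convex. So for large $n$ and all $m\ge n$, the gradient estimates of Lemma 2 hold for $F_j(\Lambda_1+\Lambda(T),S)$ along the whole segment from $(T_n,S_n)$ to $(T_m,S_m)$. Integrating along it gives
$$Z_{m,j}-Z_{n,j}=\tfrac12(a_{m,i}-a_{n,i})+O\big(\eta(m-n)+|M_m-M_n|\big).\tag{7}$$

### E.3 Balance Between the Groups

Let $Z_n^i=\min_{j\in G_i}Z_{n,j}$ and $\underline Z_n=\min_iZ^i_n$. Estimate (7) also holds for $Z^i$.

**Lemma 3.** *For large $n$ and every $i$, $\ Z_n^i-\underline Z_n\le C(1+R_n)$.*

*Proof.* Let $m<n$ be the last period in which an arm of $G_i$ was measured. Then $m\ge cn$. Put $h=n-m$ and $E=1+R_n+\eta h$. On every subinterval of $[m,n]$, the error in (7) is $O(E)$. By (1) in period $m$,
$$Z_n^i\le\underline Z_m+CE.$$

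At least $\beta_0h-CE$ challengers are measured during $[m,n)$. Let $G_l$ be the group measured most often in that interval, and let $m'$ be the last period of the interval in which it is measured. Then $a_{m',l}-a_{m,l}\ge ch-CE$. Using (7), then (1) in period $m'$, and then (7) again,
$$\underline Z_n\ge\underline Z_{m'}-CE\ge Z^l_{m'}-CE\ge\underline Z_m+ch-CE .$$
Thus $Z_n^i-\underline Z_n\le C(1+R_n)+(C\eta-c)h$. The last term is negative for small $\eta$. ∎

Lemmas 1 and 3, together with (6), give for large $n$
$$a_{n,i}/a_{n,l}=1+O(\eta)\qquad\text{for all }i,l.\tag{8}$$
By (1), (5), (6) and (8), whenever $n$ is large and the challenger $J$ belongs to $G_i$,
$$g_J(s_n)\ge\max_{j\in G_i}g_j(s_n)-C\eta.\tag{9}$$

We also need balance over short intervals. For large $n$ and $m\ge n$, put
$$h=m-n,\qquad W=\max_{n\le n'\le m}|M_{n'}-M_n|,\qquad E=1+R_n+W+\eta h .$$
Then $R_m\le R_n+2W$. Lemma 3 at both endpoints and (7) show that the increments of the different $a_i$ agree up to $O(E)$. At least $\beta_0h-W$ challengers are measured during $[n,m)$. Hence, for all $i,l$,
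$$|(a_{m,i}-a_{n,i})-(a_{m,l}-a_{n,l})|\le CE,\qquad a_{m,i}-a_{n,i}\ge ch-CE.\tag{10}$$

### E.4 Locking the Switch

Inequality (9) does not prevent the allocation from remaining near $q+r=0$, where both arms of the switch may be measured. The next lemma lets us rule this out. It shows that one observation of the reference arm can lock the switch until $G_{\mathsf r}$ opposes it.

**Lemma 4.** *Fix a sign $\varsigma\in\{+1,-1\}$. Let $\mathcal N$ be a set of periods in which the challenger is $j_\varsigma$, with $\{n\in\mathcal N\}\in\mathcal F_n$. Almost surely, if $\mathcal N$ has positive upper density, there are a finite $h_0$ and infinitely many $n\in\mathcal N$ with the following property.*

*For every $m>n+h_0$, if no arm of $G_{\mathsf r}$ with output $-2\varsigma$ is measured during $[n,m)$, then $j_{-\varsigma}$ is not measured in period $m$.*

*Proof.* Put
$$X_n=\frac{Z_{n,j_{-\varsigma}}-Z_{n,j_\varsigma}}{2\eta^3}.$$
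By (1) there is $K_0=K_0(\eta)$ such that, for large $n$, we have $X_n\ge-K_0$ when $n\in\mathcal N$, and $j_{-\varsigma}$ is not measured when $X_n>K_0$.

**Increments of $X$.** Let
$$P(T)=a_{\mathsf q}q+a_{\mathsf r}r=\sum_{j\in G_{\mathsf q}\cup G_{\mathsf r}}T_j\Delta_j^2\lambda_j .$$
By (5),
$$H_{j_+}=-H_{j_-}=P+\sum_l\psi_l\,(a_{\mathsf q}-a_l),$$
where the functions $\psi_l$ are smooth, homogeneous of degree zero and independent of $\eta$.

Take $h,W,E$ as in (10). Between $T_n$ and $T_m$, each $\psi_l$ changes by $O(h/n)$. Also $a_{n,\mathsf q}-a_{n,l}=O(\eta n)$ by (8), and $a_{\mathsf q}-a_l$ changes by $O(E)$ by (10). So the increments of $H_{j_+}$ and $P$ differ by $O(E)$.

The ratio bound (8) holds along the segment from $T_n$ to $T_m$. By Lemma 2, the gradient of $X$ along the segment is $\varsigma\nabla H_{j_+}+O(\eta)$ in $T$ and $-\varsigma u/\eta+O(1)$ in $S$. Therefore
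$$X_m-X_n=\varsigma\big(P(T_m)-P(T_n)\big)-\frac{\varsigma}{\eta}\,u^\top(S_m-S_n)+O(E).\tag{11}$$

**A favorable event.** Fix an integer $K$. Let $\nu\ge n$ be the next period in which $j_{\mathsf o}$ is measured; it is finite almost surely. Let $M'$ be $M$ with the single term $x_{j_{\mathsf o}}\zeta_\nu$ removed. For constants $K_1$ and $Q\geq 1$, let $\mathcal E_n$ be the event that
$$-\varsigma\zeta_\nu\in[Q,Q+1]\qquad\text{and}\qquad|M'_m-M'_n|\le K_1+\eta^2(m-n)\ \text{ for all }m\ge n .$$

We may draw the noise for the next measurement of $j_{\mathsf o}$ in advance, independently of $\mathcal F_n$ and of all other noises and coins. Conditionally on it, $M'$ is still a martingale with sub-Gaussian increments. By the exponential maximal inequality, the second condition fails with conditional probability at most $2(d+1)e^{-c\eta^2K_1}$. Choose $K_1=K_1(\eta)$ to make this at most $1/2$. Then for every $Q$,
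$$\mathbb P(\mathcal E_n\mid\mathcal F_n)\ge\tfrac12\big(\Phi(Q+1)-\Phi(Q)\big)>0 .$$

**The event locks the switch.** Suppose that $n\in\mathcal N$ is large, $R_n\le K$, and $\mathcal E_n$ occurs. Apply (10) with $m=\nu$ and $i=\mathsf o$. Since $a_{\mathsf o}$ does not change between these periods, we get $\nu-n\le h_0$ for a constant $h_0$ that does not depend on $Q$.

We prove by induction on $m>\nu$ that $X_m>K_0$, as long as output $-2\varsigma$ has not been measured in $G_{\mathsf r}$ during $[n,m)$. By the induction hypothesis, $j_{-\varsigma}$ is not measured during $(\nu,m)$. Hence (10) gives
$$\varsigma\big(P(T_m)-P(T_n)\big)\ge a_{m,\mathsf q}-a_{n,\mathsf q}-Ch_0\ge ch-CE-Ch_0 .$$
Since $u^\top x_{j_{\mathsf o}}=\Delta_{j_{\mathsf o}}/\gamma_{\mathsf r}+O(\eta)\ge c$, we also have
$$-\varsigma u^\top(S_m-S_n)\ge cQ-C(K_1+\eta^2h).$$
Finally, $E\le C(K+K_1+Q+\eta h)$. Substituting these bounds in (11) gives
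$$X_m\ge(c-C\eta)\,h+(c/\eta-C)\,Q-K_2,$$
where $K_2$ depends on $K$ and $\eta$ but not on $Q$, $n$ or $m$. Both coefficients are positive for small $\eta$. A sufficiently large $Q=Q(K,\eta)$ gives $X_m>K_0$ and completes the induction.

**The event recurs.** Put $\mathcal E_n'=\mathcal E_n\cap\{n\in\mathcal N,\ R_n\le K\}$. For each $N$, Lévy's zero-one law gives
$$\limsup_n\mathbb P(\mathcal E'_n\mid\mathcal F_n)\le\lim_n\mathbb P\Big(\bigcup_{m\ge N}\mathcal E'_m\,\Big|\,\mathcal F_n\Big)=\mathbf 1\Big\{\bigcup_{m\ge N}\mathcal E'_m\Big\}.$$
So almost surely, if infinitely many $n\in\mathcal N$ have $R_n\le K$, then $\mathcal E_n'$ occurs infinitely often. This holds simultaneously for all integers $K$. If $\mathcal N$ has positive upper density, Lemma 1 provides such a $K$. ∎

### E.5 Proofs of Theorem 2(2) and Proposition 1

Take $p=0$ and a small $\rho\in(0,1/10)$. Give $G_{\mathsf r}$ three arms:

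| Output | $2$ | $0$ | $-2$ |
|---|---|---|---|
| Score | $-q-(1-\rho)$ | $0$ | $q-(1-\rho)$ |

With arm 1, $j_+$, $j_-$ and $j_{\mathsf o}$, this makes seven arms. Choose $b_{\mathsf q}$ and $\gamma_{\mathsf q}$ so that $\Delta_{j_-}=1$ and $\Delta_{j_+}=\rho^{1/4}$. Take $b_{\mathsf r}=b_{\mathsf o}=\rho/2$ and $\gamma_{\mathsf r}=\gamma_{\mathsf o}=\rho/8$.

We claim that almost surely, for each sign $\varsigma$,
$$\varsigma q_n>1-2\rho\quad\text{infinitely often.}\tag{12}$$
Suppose instead that $\varsigma q_n\le1-2\rho$ for all large $n$. By (9), output $-2\varsigma$ is eventually never measured. There are two cases.

- Suppose $j_\varsigma$ is the challenger on a set of positive upper density. By Lemma 4, $j_{-\varsigma}$ is eventually never measured. Then $q_n\to\varsigma$, a contradiction.
- Otherwise $q_n\to-\varsigma$. By (9), only output $2\varsigma$ is eventually measured in $G_{\mathsf r}$, so $r_n\to2\varsigma$ and $q_n+r_n\to\varsigma$. By (9) again, only $j_\varsigma$ is eventually measured in $G_{\mathsf q}$. This contradicts $q_n\to-\varsigma$.

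This proves (12).

By (8) and the choice of gaps, for large $n$,
$$\sum_{j\ne1}T_{n,j}=a_{n,\mathsf q}\,D_n,\qquad 0\le D_n-\frac{1-q_n}2-\frac{1+q_n}{2\sqrt\rho}\le2\rho^2 .$$
The share of $j_-$ among the suboptimal measurements is $(1-q_n)/(2D_n)$.

- When $q_n<-1+2\rho$, we have $D_n\le1+2\sqrt\rho$, and the share is at least $(1-\rho)/(1+2\sqrt\rho)$.
- When $q_n>1-2\rho$, we have $D_n\ge(1-\rho)/\sqrt\rho$, and the share is at most $\rho$.

For small $\rho$, this proves Theorem 2(2).

Now let $\beta$ be constant. Lemma 2 and (8) give $\Gamma(T_n)=\frac12a_{n,\mathsf q}(1+O(\eta))$. Since $\sum_{j\neq1}T_{n,j}/n\to1-\beta$, for large $n$ we have
$$\Gamma(T_n/n)=\frac{1-\beta}{2D_n}\,(1+O(\eta)).\tag{13}$$

To bound $\Gamma^*_\beta$ from above, use the alternative $\theta=\theta^*-e_{\mathsf q}/(y_{j_-}^\top e_{\mathsf q})$ in the definition of $\Gamma$. The gaps in $G_{\mathsf q}$ are at most 1, so every probability vector $w$ with $w_1=\beta$ satisfies
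$$\Gamma(w)\le\frac{a_{\mathsf q}(w)}2+O(\eta)\le\frac{1-\beta}2+O(\eta).$$
On the other hand, $\Gamma$ is continuous on $\mathcal K$, so $\Gamma_\beta^*\ge\limsup_n\Gamma(T_n/n)$. Combining these two bounds with (12) and (13),
$$\limsup_n\frac{\Gamma(T_n/n)}{\Gamma_\beta^*}\ge\frac{1-O(\eta)}{1+2\sqrt\rho},\qquad\liminf_n\frac{\Gamma(T_n/n)}{\Gamma_\beta^*}\le\frac{\sqrt\rho\,(1+2\sqrt\rho)}{1-\rho}\,(1+O(\eta)).$$
Choosing $\rho$ and then $\eta$ small proves Proposition 1. ∎

### E.6 Proof of Theorem 1

Groups $1,\dots,p$ will act as a lookup table for the vector field. When the switch is low, they pull $\chi$ toward a point of $\mathcal A$. When it is high, they run the flow. Group $\mathsf r$ prevents the switch from resting unless it is high and $\chi$ is near $\mathcal A$.

**Parameters.** Decrease $\epsilon$ so that trajectories starting within $\epsilon$ of $\mathcal A$ stay within distance 1 of it. We may then alter $V$ outside the latter neighborhood. By clipping coordinates, assume that $U(\chi)=\chi+V(\chi)$ is Lipschitz and takes values in a cube $\mathcal C\supset\mathcal A$. Fix $\chi^0\in\mathcal A$, and choose the following in order.

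1. A radius $\epsilon_1<\epsilon/4$ such that trajectories starting within $\epsilon_1$ of $\mathcal A$ stay within $\epsilon/4$ of it and approach it uniformly.
2. A radius $\epsilon_2<\epsilon_1/8$ such that trajectories starting within $\epsilon_2$ stay within $\epsilon_1/8$.
3. A horizon $L'\ge L+1$ such that trajectories starting within $\epsilon_1$ are within $\epsilon_2/2$ from time $L'-1$ onward.
4. A number $\rho\in(0,1/20)$ with $13\rho\operatorname{diam}\mathcal C\le\epsilon_2$.
5. A sufficiently small $\kappa\le\rho^2$, and finally a sufficiently small $\eta$.

Below, $C'$ denotes constants that depend on neither $\kappa$ nor $\eta$.

**Arms.** Set every $b_i=1$. Take $\gamma_{\mathsf q}=\kappa^2$ and $\gamma_i=\kappa$ for the other groups. Take a finite $\kappa$-net of $[-1,1]\times\mathcal C$. For each net point $\pi=(q',\chi')$, put one arm in each of $G_{\mathsf r},G_1,\dots,G_p$, with the following outputs:
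$$\text{in }G_i\ (1\le i\le p):\ \begin{cases}U_i(\chi')&\text{if }q'\ge1-2\rho,\\ \chi_i^0&\text{otherwise;}\end{cases}$$
$$\text{in }G_{\mathsf r}:\ \begin{cases}-2&\text{if }q'\ge1-\rho\text{ and }\operatorname{dist}(\chi',\mathcal A)\ge\epsilon_1/2,\\ 2&\text{if }q'\le-3/4,\\ 0&\text{otherwise.}\end{cases}$$
All gaps are within $C'\kappa$ of 1, and $\chi_n\in\mathcal C$.

The score of the arm is $\pi^\top\hat s-|\pi|^2/2$. In $G_{\mathsf r}$ we take $\hat s=(q,\chi)$. In $G_i$ we take the same vector with $\chi_i$ replaced by $\chi_i+\kappa r$. These scores are available by the table in Section E.1.

Maximizing the score means minimizing $|\pi-\hat s|$, and $|\hat s-(q,\chi)|\le2\kappa$. By (9), for large $n$ any arm measured in these groups in period $n$ satisfies
$$|\pi-(q_n,\chi_n)|\le6\kappa.\tag{14}$$
Call period $n$ *running* if $q_n\ge1-2\rho+6\kappa$, and *resetting* if $q_n<1-2\rho-6\kappa$. Put $\bar t_n=\log a_{n,\mathsf q}$.

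**Step 1: while running, $\chi$ follows the flow.** Suppose $n$ is large, all periods in $[n,m)$ are running, and $\bar t_m-\bar t_n\le L'$. Divide the interval into blocks on which $\bar t$ advances by some $\vartheta\in[\sqrt\eta,2\sqrt\eta]$, and one shorter final block.

By (8), the first factor on the right of (4) is $\vartheta+O(\eta)$ on each full block, for every group. In particular, $\chi$ moves by $O(\sqrt\eta)$ within any block. By (14), the increment of $\chi$ over a full block starting at $n'$ is
$$\vartheta\big(V(\chi_{n'})+\text{error}\big),\qquad|\text{error}|\le C'\kappa+O(\sqrt\eta).$$
This is a perturbed Euler scheme for $V$. The discrete Gronwall inequality gives
$$|\chi_m-\varphi_{\bar t_m-\bar t_n}(\chi_n)|\le C'\kappa+O(\sqrt\eta)\le\epsilon_2/2.\tag{15}$$

Apply (15) on successive intervals whose $\bar t$-length lies in $[L'-1,L']$. By the choice of radii, the following hold from any large period, for as long as the periods remain running.

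- (a) If $\chi$ starts within $\epsilon_1$ of $\mathcal A$, it stays within $\epsilon/2$.
- (b) If $\chi$ starts within $\epsilon_2$ of $\mathcal A$, it stays within $\epsilon_1/4$.

**Step 2: the set $\mathcal N=\{n:\ j_+\text{ is the challenger and }q_n\le0\}$ has density zero.** Suppose not, and take a large $n\in\mathcal N$ supplied by Lemma 4. Put $n_0=n+\lceil h_0\rceil+1$. Then $q\le1/2$ on $[n,n_0]$.

Let $m^*\le\infty$ be the first period from $n$ onward in which output $-2$ is measured in $G_{\mathsf r}$. By (14), such a period is running, so $m^*>n_0$. Arm $j_-$ is not measured during $[n_0,m^*]$. On that interval,
$$1-q_m=(1-q_{n_0})\,\frac{a_{n_0,\mathsf q}}{a_{m,\mathsf q}},\tag{16}$$
so $q$ is nondecreasing.

Let $n_1$ be the first period after $n_0$ that is not resetting, and $n_2$ the first that is running. Both are finite, and $n_1\le n_2\le m^*$.

During $[n_0,n_1)$, every output measured in $G_i$, for $1\le i\le p$, equals $\chi^0_i$. By (16), $a_{n_0,\mathsf q}/a_{n_1,\mathsf q}\le5\rho$. So (4) and (8) give
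$$|\chi_{n_1}-\chi^0|\le6\rho\operatorname{diam}\mathcal C .$$
Also by (16), $a_{n_1,\mathsf q}/a_{n_2,\mathsf q}\ge1-6\kappa/\rho-o(1)$. Since $\kappa\le\rho^2$, the same two estimates give
$$|\chi_{n_2}-\chi_{n_1}|\le7\rho\operatorname{diam}\mathcal C .$$
Thus $\chi_{n_2}$ is within $\epsilon_2$ of $\mathcal A$.

By (b), $\chi$ stays within $\epsilon_1/4$ of $\mathcal A$ up to period $m^*$. But by (14), output $-2$ requires a distance of at least $\epsilon_1/2-6\kappa>\epsilon_1/4$. Hence $m^*=\infty$. Now (16) gives $q_m\to1$, so $\mathcal N$ is finite, a contradiction.

**Step 3: $q_n\to1$.** We have $T_{n,j_+}\Delta_{j_+}^2=a_{n,\mathsf q}(1+q_n)/2$. Consider a passage of $q$ from below $-1/2$ to its first value above $-1/4$, ending in period $m$. It requires at least $cm$ measurements of $j_+$ in periods belonging to $\mathcal N$. By Step 2 there are only finitely many such passages. Hence either $q_n\le-1/4$ eventually, or $q_n\ge-1/2$ eventually.

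In the first case, Step 2 gives $q_n\to-1$. Then (14) gives $r_n\to2$, so $q_n+r_n\to1$. By (9), only $j_+$ is eventually measured in $G_{\mathsf q}$, a contradiction.

So $q_n\ge-1/2$ eventually. By (14), output $2$ is eventually never measured in $G_{\mathsf r}$. If $j_-$ were the challenger on a set of positive upper density, Lemma 4 would give $q_n\to-1$. That set therefore has density zero, and $q_n\to1$.

**Step 4: $\chi$ is captured.** All large periods are now running. Suppose that $\operatorname{dist}(\chi_n,\mathcal A)\ge\epsilon_1$ for all large $n$. Then (14) gives $r_n\to-2$, so $q_n+r_n\to-1$. By (9), only $j_-$ is eventually measured in $G_{\mathsf q}$, which contradicts Step 3.

Thus $\chi_n$ comes within $\epsilon_1$ of $\mathcal A$ in arbitrarily late periods. By (a), it eventually stays within $\epsilon/2$ of $\mathcal A$. Moreover, (15) holds for all large $n$ and all $m\ge n$ with $\bar t_m-\bar t_n\le L'$.

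**Step 5: labels.** For $j\in G_i$ with $1\le i\le p$, let $\ell_j\in\mathbb R^p$ be $d\lambda_j$ times the $i$th unit vector. Give the other suboptimal arms label zero. Since all gaps are within $C'\kappa$ of 1, (8) gives
$$|\xi_n-\chi_n|+|t_n-\bar t_n-\log d|\le C'\kappa+O(\eta)$$
for large $n$. The flow is Lipschitz in time and in the starting point on bounded sets. For small $\kappa$ and $\eta$, Step 4 and (15) therefore give both conclusions of Theorem 1. ∎
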